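# Finite Distance Profile Embedding for Conditional Independence Testing of Random Objects: Sharp Thresholds for the Number of Reference Points

Claude

*Autonomous unpublished manuscript*

## Abstract

The distance profile embedding (DPE) of Tan, Li and Xue represents a random object by its distances to all points of a metric space. Their central limit theorem for the conditional cross-covariance operator requires a fully supported reference measure, whereas computation usually relies on finitely many reference points. We show that its hypotheses, for Gaussian kernels, also force $X$ to be independent of any nonatomic conditioning object $Z$. We obtain the same Gaussian limit from a finite embedding, under a strictly weaker smoothness condition that permits confounding. We also determine how many reference points are needed. For regression smoothness $s\in(0,1]$, the threshold is $n^{1/(2s)}$ when the points are sampled from the reference measure. On bounded spaces with eigenvalue decay $j^{-\eta}$, selecting the points from unlabelled data lowers it to $n^{1/(2s\eta)}$. Matching lower bounds hold for all tests, with no logarithmic gap.

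## 1. Introduction

Conditional independence between random objects is difficult to test because a general metric space has no linear structure. Tan, Li and Xue (2026), henceforth TLX, map an object $z$ to the function $d(\cdot,z)\in L_2(\lambda)$. When the reference measure $\lambda$ has full support, this map is injective (their Theorem 1) and preserves conditional independence. Their main inferential result, Theorem 12, is a central limit theorem (CLT) for the embedded conditional cross-covariance operator. The size and power of their conditional test are derived from it.

Except on the sphere, their implementations replace $\lambda$ by a measure with finite support. Injectivity can then fail, and the lost information about $Z$ acts as an unmeasured confounder. This raises a first question:

> *(Q1) Does the CLT survive, in a general metric space, when each object is observed only through its distances to finitely many reference points?*

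Other recent tests do not answer it. Miyazaki and Uematsu (2025) obtain uniform calibration on Polish spaces under product conditions on regression errors, but evaluate their kernels exactly. The same is true of the kernels in Bergen, Sejdinovic and Didelez (2026). Zhang, Yang and Shao (2026) control the error of an estimated embedding built from distances to a training sample of size $n$. They assume negative type, and reach other spaces through the exact DPE. Thams and Lundborg (2026) study the bias caused by conditioning on a general embedding.

**Table 1.** Conditional independence tests with an object-valued conditioning variable.

| Method | Information used about each $Z_i$ | Structure |
|---|---|---|
| TLX | entire distance profile | Polish space |
| Miyazaki and Uematsu | exact kernel values at the sample | Polish space |
| Zhang, Yang and Shao | order $n$ distances | negative type, or exact DPE |
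| Theorem 4 | any $m\gg n^{1/(2s)}$ distances | Polish space, fourth moment |
| Theorem 6 | any $m\gg n^{1/(2s\eta)}$ distances | bounded Polish space |

A single distance, such as a Wasserstein distance, can be expensive to compute. This leads to a second question:

> *(Q2) What is the smallest number of reference points that allows root-$n$ inference?*

We answer both questions. Our contributions are as follows.

- **A quantitative replacement for injectivity.** Every function in the Gaussian DPE kernel space can be recovered from $m$ random distances with mean squared error $O(1/m)$. The constant involves no dimension or covering number (Theorem 2).
- **A CLT for the finite DPE that permits confounding.** The limit of TLX holds under a strictly weaker smoothness condition. When $s=1$, any $m\gg\sqrt n$ points suffice and no eigenvalue condition is needed (Proposition 1, Theorems 4 and 5).
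- **Optimal selection of reference points.** Unlabelled data lower the threshold to $n^{1/(2s\eta)}$ (Theorem 6).
- **Matching lower bounds.** Neither threshold can be improved by any test (Theorem 7).

With exact kernels, our smoothness range is the familiar product-rate regime of Shah and Peters (2020) and Lundborg, Shah and Peters (2022). We do not claim that case as new. The two thresholds resemble those for plain and optimized random features in regression (Rudi and Rosasco, 2017; Bach, 2017). Those results concern kernels that are averages of independent features. Here the average lies inside an exponential, and the lower bounds cover arbitrary nonlinear uses of the distances.

Section 2 gives the assumptions. Section 3 studies the finite embedding, Section 4 develops the test, and Section 5 treats the choice of reference points. Section 6 concludes. Proofs are in the Supplementary Material.

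## 2. Preliminaries

We write $a_n\gg b_n$ if $a_n/b_n\to\infty$, and $\lesssim$ for inequality up to a constant. For kernels or operators, $k\preceq k'$ means that $k'-k$ is positive semidefinite. The $j$th largest eigenvalue of $T$ is $\nu_j(T)$.

**Random objects and their embedding.** For $V\in\{X,Y,Z\}$, let $V$ take values in a Polish metric space $(\Omega_V,d)$ with a base point $o$ and a reference probability measure $\lambda_V$. Set
$$\Phi(v)=d(\cdot,v)-d(\cdot,o),\qquad \kappa_V(v,v')=\exp\{-\gamma_V\|\Phi(v)-\Phi(v')\|^2_{L_2(\lambda_V)}\},$$
where $\gamma_V>0$ is fixed. Subtracting $d(\cdot,o)$ leaves the Gaussian kernel of TLX unchanged and gives $|\Phi(v)(u)|\le d(v,o)$. Let $\mathcal H_V$ be the reproducing kernel Hilbert space (RKHS) of $\kappa_V$, with feature map $\phi_V$. For any other kernel $k$, we write $\mathcal H_k$ for its RKHS and $\|\cdot\|_k$ for the norm.

**The conditional cross-covariance operator.** Let $\mu_V(z)=E[\phi_V(V)\mid Z=z]$ and
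$$\psi=\{\phi_Y(Y)-\mu_Y(Z)\}\otimes\{\phi_X(X)-\mu_X(Z)\}\otimes\phi_Z(Z),\qquad \Sigma=E\psi,\qquad \Gamma=\operatorname{Cov}(\psi).$$
Under the hypotheses of TLX, these are the target and limiting covariance in their Theorem 12. If $\operatorname{supp}P_V\subseteq\operatorname{supp}\lambda_V$ for each $V$, then $\Sigma=0$ exactly when $X\perp\!\!\!\perp Y\mid Z$ (Miyazaki and Uematsu, 2025, Propositions 2.1 and 5.2).

**Smoothness.** For regression on $Z$ we use the kernel $\ell=(1+\kappa_Z+\kappa_Z^2)/3$. Let $L$ be its integral operator on $L_2(P_Z)$, with positive eigenvalues $\nu_j$ and orthonormal eigenfunctions $e_j$. For $f$ in their closed span, put
$$\|f\|_s^2=\sum_j\nu_j^{-s}\langle f,e_j\rangle^2,$$
and otherwise put $\|f\|_s=\infty$. For Hilbert-valued $f$, sum the squared norms over orthonormal coordinates. Note that $\|f\|_1$ is the least $\mathcal H_\ell$-norm of a version of $f$.

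**Assumption 1.** For some $s\in(0,1]$, $\ \operatorname{tr}L^s<\infty$ and $\|\mu_X\|_s+\|\mu_Y\|_s<\infty$.

The trace condition is automatic when $s=1$.

**The hypotheses of TLX.** Let $\Sigma_{ZZ}$ be the covariance operator of $\phi_Z(Z)$. Let $\Sigma_{YZ}$ and $\Lambda$ be the cross-covariances with $\phi_Z(Z)$ of $\phi_Y(Y)$ and of $\{\phi_X(X)-E\phi_X(X)\}\otimes\phi_Z(Z)$. Besides full support and polynomial eigenvalue decay, their Theorem 12 requires:

- **(T1)** $E[F(X,Z)\mid Z=\cdot\,]\in\mathcal H_Z$ for every $F\in\mathcal H_X\otimes\mathcal H_Z$.
- **(T2)** $\Sigma_{YZ}=S_1\Sigma_{ZZ}^{1+\beta}$ and $\Lambda=S_2\Sigma_{ZZ}^{1+\beta}$, with $S_1,S_2$ bounded and $\beta>1/2$.

These come from their Assumptions 6 and 7. The bound on $\beta$ follows from their rate condition, which rearranges to $\beta\wedge1>(\eta+1)/(2\eta)$.

**Proposition 1.** *Suppose the reference measures have full support and (T1)–(T2) hold. Then:*

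1. *Assumption 1 holds with $s=1$.*
2. *If $P_Z$ has no atoms, then $X\perp\!\!\!\perp Z$.*

Assumption 1 has no such consequence. For example, it holds with $s=1$ whenever the conditional laws of $X$ and $Y$ are mixtures of two fixed laws with weight $\kappa_Z(z,z_0)$. It is therefore strictly weaker.

## 3. Finite Distance Profile Embedding

### 3.1 Approximation of the Kernel Space

We drop the subscript $V$. Draw $U_1,\dots,U_m$ independently from $\lambda$. The *finite DPE* of $z$ is $(d(U_a,z))_{a\le m}$, and its kernel is
$$\hat\kappa(z,z')=\exp\Big[-\frac\gamma m\sum_{a=1}^m\{d(U_a,z)-d(U_a,z')\}^2\Big].\tag{1}$$
The entries of $\hat\kappa$ have errors of order $m^{-1/2}$. The next theorem shows that every function in $\mathcal H_\kappa$ is reproduced to this accuracy, with no increase in expected squared norm.

**Theorem 2.** *Let $b(z)=2\gamma\,d(z,o)^2$.*

1. *For each $f\in\mathcal H_\kappa$ there is a random $\hat f\in\mathcal H_{\hat\kappa}$ with $E\|\hat f\|_{\hat\kappa}^2\le\|f\|_\kappa^2$ and, for every $z$,*
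$$E\{\hat f(z)-f(z)\}^2\le\frac{2b(z)+6b(z)^2}{m}\,\|f\|_\kappa^2 .$$
2. *There is a positive semidefinite kernel $e$ with $E\hat\kappa\preceq2\kappa+e$ and $e(z,z)\le2b(z)^2/m$.*

### 3.2 Preservation of Conditional Independence

**Corollary 3.** *Suppose $X\perp\!\!\!\perp Y\mid Z$ and the reference points are independent of $(X,Y,Z)$. Let $\mathcal D$ be the $\sigma$-field generated by these points and the finite DPE of $Z$. If $f(X)$ and $g(Y)$ are square integrable, with regression functions $F,G\in\mathcal H_Z$, then*
$$E\big|\operatorname{Cov}\{f(X),g(Y)\mid\mathcal D\}\big|\le\frac{E\{2b(Z)+6b(Z)^2\}}{m}\,\|F\|_{\kappa_Z}\|G\|_{\kappa_Z}.$$

The residual confounding thus falls below the sampling error $n^{-1/2}$ once $m\gg\sqrt n$.

## 4. Finite-DPE-Based Conditional Independence Testing

### 4.1 Test Statistic

Let $(X_i,Y_i,Z_i)$, $i\le n$, be i.i.d. Construct $\hat\kappa_V$ by (1) from $m_V$ points. The three reference samples are independent of each other and of the data. We allow $m_V=\infty$, meaning $\hat\kappa_V=\kappa_V$.

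**Assumption 2.** $E\,d(V,o)^4<\infty$ for each $V$ with $m_V<\infty$.

Let $\hat\phi_V$ and $K_V$ be the feature map and Gram matrix of $\hat\kappa_V$. Set
$$\hat\ell=\frac{1+\hat\kappa_Z+\hat\kappa_Z^2}{3},\qquad K=\frac1n\big(\hat\ell(Z_i,Z_j)\big)_{i,j},\qquad \epsilon=n^{-1/(2s)},\qquad R=\epsilon(K+\epsilon I)^{-1}.$$
Our estimator is $\hat\Sigma=n^{-1}\sum_i\hat\psi_i$, where
$$\hat\psi_i=\Big\{\sum_jR_{ij}\hat\phi_Y(Y_j)\Big\}\otimes\Big\{\sum_jR_{ij}\hat\phi_X(X_j)\Big\}\otimes\hat\phi_Z(Z_i).$$
TLX regress the joint feature of $(X,Z)$ on $Z$. We instead follow Pogodin et al. (2024) and multiply by the feature of $Z$ after regression. With $\odot$ denoting the entrywise product, the test statistic is
$$S_n=n\|\hat\Sigma\|^2=\frac1n\sum_{i,j}G_{ij},\qquad G=(RK_XR)\odot(RK_YR)\odot K_Z .$$
As in Zhang et al. (2011), we reject when $S_n$ exceeds $\hat c_\alpha$, the $(1-\alpha)$-quantile of $\sum_j\nu_j(G/n)W_j^2$ given the data. Here the $W_j$ are i.i.d. standard normal.

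### 4.2 Asymptotic Properties

Define $\psi_n$ like $\psi$, with each $\phi_V$ replaced by $\hat\phi_V$. Its conditional means are still taken given the *whole* object $Z$. Let $\Sigma_n$ be its mean given the reference points. Then $\Sigma_n=0$ under conditional independence, and $\Sigma_n=\Sigma$ when the kernels are exact.

To state a CLT, we place all features in a common space. For a kernel $k$ on $\Omega_V$ with integral operator $L_k$, the inclusion $\mathcal H_k\to L_2(P_V)$ has polar decomposition $L_k^{1/2}J_k$. We identify $k(\cdot,v)$ with $J_kk(\cdot,v)$. Almost surely this changes no statistic, and all the tensors above then lie in $L_2(P_Y)\otimes L_2(P_X)\otimes L_2(P_Z)$.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, $m_X,m_Y\gg\sqrt n$, and $m_Z\gg n^{1/(2s)}$. Then $\Sigma_n\to\Sigma$ in probability and*
$$\sqrt n(\hat\Sigma-\Sigma_n)=\frac1{\sqrt n}\sum_{i=1}^n(\psi_i-\Sigma)+o_P(1)\ \xrightarrow{\ \mathcal D\ }\ N(0,\Gamma).$$

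By Proposition 1, the case $s=1$, $m_V=\infty$ already gives the limit of TLX for every distribution that their Theorem 12 covers with Gaussian kernels.

**Theorem 5.** *Under the conditions of Theorem 4:*

1. *If $X\perp\!\!\!\perp Y\mid Z$ and $\Gamma\ne0$, then $S_n\xrightarrow{\mathcal D}\sum_j\nu_j(\Gamma)W_j^2$ and $P(S_n>\hat c_\alpha)\to\alpha$.*
2. *Let $P$ be as in part 1 and $dP_n=(1+n^{-1/2}h)\,dP$, with $h$ bounded and $Eh=0$. Keep the law of the reference points fixed. Under $P_n$, $\sqrt n\hat\Sigma\xrightarrow{\mathcal D}N(E[h\psi],\Gamma)$, and the limiting power equals that obtained with exact kernels.*
3. *Let $P_n$ be any sequence with the same three marginals as $P$ and with $\|\mu_X\|_s+\|\mu_Y\|_s$ bounded. If $\sqrt n\|\Sigma_n\|\to\infty$ in probability, then the power tends to one.*

When $s>1/2$, one may take $\lambda_V=P_V$ and set aside $o(n)$ observations as reference points. The test then needs only distances between observed objects, and the limit is unchanged.

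## 5. Choice of Reference Points

### 5.1 Selection from Unlabelled Data

Sampling from $\lambda_Z$ can miss informative points of small mass. A pilot sample of $Z$ can locate them.

**Assumption 3.** $\Omega_Z$ is bounded, and $\nu_j(L_{\kappa_Z})\lesssim j^{-\eta}$ for some $\eta>1/s$.

**Theorem 6.** *Suppose Assumptions 1–3 hold, $m_X,m_Y\gg\sqrt n$, and $m_Z\gg n^{1/(2s\eta)}$. From $\lambda_Z$ and an independent pilot sample of $Z$, one can select at most $m_Z$ reference points and construct $\hat\ell$ and $\hat\kappa_Z$ such that:*

1. *these kernels depend on each $Z_i$ only through its distances to the selected points;*
2. *all conclusions of Theorems 4 and 5 hold.*

The construction is in Section S4. It uses the entire profiles of the pilot objects. The pilot has size $n^{(1+\eta)/(2s\eta)+o(1)}$, which is $o(n)$ when $s=1$.

### 5.2 Necessity of the Thresholds

A *design* produces, for each $n$, a random set $\mathcal U\subset\Omega_Z$ of at most $m_n$ points, together with any side information. It is independent of the sample. Its law may depend on the metric spaces, the reference measures and the three marginal distributions. A *test based on the design* sees this output, all $(X_i,Y_i)$, and all $d(u,Z_i)$ with $u\in\mathcal U$. The tests in Theorems 5 and 6 are of this kind.

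**Theorem 7.** *Fix $s\in(0,1]$, $\eta>1/s$, and positive integers $m_n$. Consider either case:*

- *(a) $m_n=o(n^{1/(2s)})$, and the points are i.i.d. from $\lambda_Z$;*
- *(b) $m_n=o(n^{1/(2s\eta)})$, and the design is arbitrary.*

*There are a bounded countable Polish space $\Omega_Z$, a fully supported $\lambda_Z$, a law $P_Z$ satisfying Assumption 3, and integers $n_j\to\infty$ with the following property. For every such design, there are a null distribution $P$ and alternatives $P_j$ such that:*

1. *all have marginal $P_Z$, have $X$ and $Y$ uniform on $\{-1,1\}$, and satisfy Assumption 1 with uniformly bounded norms;*
2. *$\sqrt{n_j}\,\|\Sigma_{n_j}(P_j)\|\to\infty$, whichever reference probability measures define the kernels;*
3. *for every sequence of tests based on the design, the rejection probabilities under $P_j$ and $P$ at sample size $n_j$ differ by $o(1)$.*

Thus, below either threshold, a test of asymptotic level $\alpha$ has limiting power at most $\alpha$ against these alternatives. Above the threshold, Theorem 5(3) gives power tending to one.

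## 6. Conclusion

Root-$n$ inference with the DPE does not require an injective embedding. The threshold for the number of reference points is $n^{1/(2s)}$ under sampling and $n^{1/(2s\eta)}$ under optimal selection. These are worst-case thresholds, and particular metric spaces may need fewer points. We have not treated budgets of exactly the threshold order, data-dependent bandwidths, or reference points that are reused as test observations.

## Supplementary Material

We use two standard facts.

- If $k(z,z')=\langle\varphi(z),\varphi(z')\rangle$, then $\mathcal H_k$ consists of the functions $\langle h,\varphi(\cdot)\rangle$, with norm the least such $\|h\|$.
- The squared norm of $g$ for the kernel $(k_0+k_1+k_2)/3$ is the minimum of $3\sum_i\|g_i\|_{k_i}^2$ over decompositions $g=g_0+g_1+g_2$.

### S1. Proof of Proposition 1

Full support makes $\Phi$ injective. Hence $\iint\kappa_V\,d\sigma\,d\sigma>0$ for every nonzero finite signed measure $\sigma$ (Miyazaki and Uematsu, 2025, Proposition 5.2). In particular, $\kappa_X$ is characteristic, $\mathcal H_Z$ is dense in $L_2(P_Z)$, and the vectors $\phi_Z(z)$ are linearly independent.

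Since $\Sigma_{ZZ}$ is trace class and $\beta>1/2$, the operators $T_i=S_i\Sigma_{ZZ}^\beta$ are Hilbert–Schmidt. Put $u=\mu_X-E\phi_X(X)$. By (T2), both $\mu_Y-T_1\phi_Z$ and $u\otimes\phi_Z-T_2\phi_Z$ are uncorrelated with every element of $\mathcal H_Z$. By density they are constant, so almost everywhere
$$\mu_Y(z)=T_1\phi_Z(z)+c_1,\qquad u(z)\otimes\phi_Z(z)=T_2\phi_Z(z)+c_2 .$$
In orthonormal coordinates of $\mathcal H_X$, the second identity reads
$$u_i(z)\phi_Z(z)=T_{2i}\phi_Z(z)+c_{2i},\qquad\sum_i\big(\|T_{2i}\|_{\rm HS}^2+\|c_{2i}\|^2\big)<\infty.\tag{2}$$

*Part 1.* Pair (2) with the unit vector $\phi_Z(z)$. This gives
$$u_i(z)=\langle T_{2i},\phi_Z(z)\otimes\phi_Z(z)\rangle_{\rm HS}+\langle c_{2i},\phi_Z(z)\rangle .$$
The two terms lie in $\mathcal H_{\kappa_Z^2}$ and $\mathcal H_Z$, with square-summable norms. Hence $\|\mu_X\|_1<\infty$. The first identity gives $\|\mu_Y\|_1<\infty$.

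*Part 2.* Pairing (2) with $h\in\mathcal H_Z$ gives $u_ih=T_{2i}^*h+\langle c_{2i},h\rangle$ almost everywhere. By (T1), $u_ih$ has a version in $\mathcal H_Z$. So either $c_{2i}=0$, or $1=\langle h_0,\phi_Z(z)\rangle$ almost everywhere for some $h_0\in\mathcal H_Z$. In the second case, absorb $c_{2i}$ into $T_{2i}$ as a rank-one operator.

In both cases there is a compact operator $T$ with $T\phi_Z(z)=u_i(z)\phi_Z(z)$ on a set of full measure. A compact operator has at most countably many nonzero eigenvalues, each of finite multiplicity. By linear independence, $u_i(z)\ne0$ at only countably many points of that set. If $P_Z$ has no atoms, then $u=0$ almost everywhere. Since $\kappa_X$ is characteristic, $X\perp\!\!\!\perp Z$. ∎

### S2. Proofs of Theorem 2 and Corollary 3

We replace each term in the tensor expansion of $f$ by a U-statistic in the reference points. The idea is related to the correspondence between symmetric statistics and Wiener chaos (Dynkin and Mandelbaum, 1983).

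Fix $z$ and put $b=b(z)$, $t_a=(2\gamma/m)^{1/2}\Phi(z)(U_a)$ and $v=2\gamma\|\Phi(z)\|^2$. Then $t_a^2\le b/m$ and $mEt_a^2=v\le b$. In the sequence space $l_2$, define
$$\chi(t)=e^{-t^2/2}\big(t^p/\sqrt{p!}\big)_{p\ge0},\qquad\chi^\circ(t)=(1,t,0,\dots).$$
In $L_2(\lambda^m;l_2^{\otimes m})$, define
$$\Psi(z)=\bigotimes_a\chi(t_a),\qquad \Psi^\circ(z)=e^{-v/2}\bigotimes_a\chi^\circ(t_a).$$
For fixed reference points, $\bigotimes_a\chi(t_a)$ is a feature map of $\hat\kappa$. So $\Psi$ is a feature map of $E\hat\kappa$.

*Part 2.* The kernel of $\Psi^\circ$ is
$$e^{-(v+v')/2}\{1+2\gamma\langle\Phi(z),\Phi(z')\rangle/m\}^m .$$
It is $\preceq\kappa$, because $\binom mp m^{-p}\le1/p!$. In particular $\|\Psi^\circ(z)\|\le1=\|\Psi(z)\|$. Jensen's inequality and $\log(1+x)\ge x-x^2/2$ give
$$\langle\Psi(z),\Psi^\circ(z)\rangle=e^{-v/2}\big\{Ee^{-t_1^2/2}(1+t_1^2)\big\}^m\ge e^{-mEt_1^4/2}\ge1-\frac{b^2}{2m}.$$
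Therefore
$$\|\Psi(z)-\Psi^\circ(z)\|^2\le b^2/m.\tag{3}$$
Take $e$ to be twice the kernel of $\Psi-\Psi^\circ$, and use $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$.

*Part 1: construction.* There are symmetric $h_p\in L_2(\lambda^p)$ with $\sum_p\|h_p\|^2=\|f\|_\kappa^2$ and
$$f(z)=e^{-\gamma\|\Phi(z)\|^2}\sum_{p\ge0}\frac{(2\gamma)^{p/2}}{\sqrt{p!}}\langle h_p,\Phi(z)^{\otimes p}\rangle.\tag{4}$$
Assume $\|f\|_\kappa=1$. For $S\subseteq\{1,\dots,m\}$, let $t_S=\prod_{a\in S}t_a$ and $c_S=\binom m{|S|}^{-1/2}h_{|S|}\big((U_a)_{a\in S}\big)$. Define
$$\hat f(z)=e^{-\sum_at_a^2/2}\sum_Sc_St_S .$$
This equals $\langle c,\bigotimes_a\chi(t_a)\rangle$, where $c$ has entry $c_S$ at the multi-index $1_S$ and zeros elsewhere. Hence $E\|\hat f\|_{\hat\kappa}^2\le E\sum_Sc_S^2\le1$.

*Part 1: bias.* In $L_2(\lambda^m;l_2^{\otimes m})$ we have $E\hat f(z)=\langle c,\Psi(z)\rangle$. Also, $\langle c,\Psi^\circ(z)\rangle$ is the series (4) with its $p$th term multiplied by $\sqrt{\theta_p}$, where $\theta_p=p!\binom mpm^{-p}\in[0,1]$. For every $p$,
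$$(1-\sqrt{\theta_p})^2\le1-\theta_p\le\frac{p(p-1)}{2m}.$$
By Cauchy–Schwarz,
$$\{f(z)-\langle c,\Psi^\circ(z)\rangle\}^2\le e^{-v}\sum_p\frac{p(p-1)}{2m}\frac{v^p}{p!}=\frac{v^2}{2m}.$$
Together with (3), this bounds the squared bias by $(1+2^{-1/2})^2b^2/m\le3b^2/m$.

*Part 1: variance.* Put $y=\sum_{a\ge2}t_a^2\le b$. Write $\hat f(z)=e^{-t_1^2/2}(F_0+t_1F_1)$, where
$$F_0=e^{-y/2}\sum_{S\not\ni1}c_St_S,\qquad F_1=e^{-y/2}\sum_{S\not\ni1}c_{S\cup\{1\}}t_S .$$
Since $\sum_{S\not\ni1,\,|S|=p}t_S^2\le y^p/p!$, Cauchy–Schwarz gives $EF_0^2\le1$. Cauchy–Schwarz with weights $|S|+1$ gives
$$EF_1^2\le(1+b)\,E\sum_{S\ni1}\frac{c_S^2}{|S|}=\frac{1+b}m\sum_{p=1}^m\|h_p\|^2\le\frac{1+b}m .$$
The term $F_0$ does not involve $U_1$, and $\hat f(z)$ is symmetric in the $U_a$. The inequality of Efron and Stein (1981) therefore yields
$$\operatorname{Var}\hat f(z)\le mE\{\hat f(z)-F_0\}^2\le2m\Big\{\frac{b^2}{4m^2}+\frac{b(1+b)}{m^2}\Big\}=\frac{2b+5b^2/2}{m}.$$
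Adding the squared bias proves part 1. ∎

*Proof of Corollary 3.* By the law of total covariance, the conditional covariance equals $\operatorname{Cov}\{F(Z),G(Z)\mid\mathcal D\}$. Since $\hat F(Z)$ is $\mathcal D$-measurable,
$$E\operatorname{Var}\{F(Z)\mid\mathcal D\}\le E\{\hat F(Z)-F(Z)\}^2,$$
and likewise for $G$. Apply Cauchy–Schwarz and Theorem 2. ∎

### S3. Proofs of Theorems 4 and 5

We prove both theorems for a general regression kernel, so that the argument also serves Theorem 6. Of $\hat\kappa_Z$ we need only that its number of points tends to infinity. Let $\hat\ell$ be uniformly bounded, independent of the sample and of $\hat\kappa_X,\hat\kappa_Y$, and satisfy the following conditions.

- **(C1)** $E\{\hat\ell(Z,Z')-\ell(Z,Z')\}^2\to0$, where $Z'$ is an independent copy of $Z$.
- **(C2)** For some $\rho_n=o(\epsilon)$, each $g\in\mathcal H_\ell$ has an approximant $\hat g\in\mathcal H_{\hat\ell}$ with $E\|\hat g\|_{\hat\ell}^2\le\|g\|_\ell^2$ and $E\{\hat g(Z)-g(Z)\}^2\le\rho_n\|g\|_\ell^2$.
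- **(C3)** $E\hat\ell\preceq2\ell+e$ for a positive semidefinite kernel $e$, depending on $n$, with $Ee(Z,Z)=o(\epsilon\sqrt n)$.

For the kernel of Section 4.1, (C1) follows from the law of large numbers and bounded convergence. Conditions (C2) and (C3) follow from Theorem 2, applied with $\gamma_Z$ and with $2\gamma_Z$, because $1/m_Z=o(\epsilon)$.

Write $\langle f,g\rangle_n=n^{-1}\sum_if(Z_i)g(Z_i)$, $H=I-R$ and $D=\operatorname{tr}H$.

**Lemma S1.** *For large $n$, $E\|Rf\|_n^2\le2n^{-1/2}\|f\|_s^2$ for all $f$. For fixed $f$ with $\|f\|_s<\infty$, $E\|Rf\|_n^2=o(n^{-1/2})$. Moreover, $ED=o(\sqrt n)$.*

*Proof.* By summation and dominated convergence, it suffices to treat scalar $f$. The ridge identity gives
$$\|Rf\|_n^2\le\langle f,Rf\rangle_n=\min_{g\in\mathcal H_{\hat\ell}}\big\{\|f-g\|_n^2+\epsilon\|g\|_{\hat\ell}^2\big\}.$$
Once $2\rho_n\le\epsilon$, condition (C2) implies
$$E\langle f,Rf\rangle_n\le2\inf_{g\in\mathcal H_\ell}\big\{\|f-g\|_{L_2}^2+\epsilon\|g\|_\ell^2\big\}=2\epsilon^s\sum_j\frac{\epsilon^{1-s}\nu_j^s}{\nu_j+\epsilon}\,\nu_j^{-s}\langle f,e_j\rangle^2 .$$
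Here $\epsilon^s=n^{-1/2}$ and each fraction is at most one. If $s<1$, each fraction tends to zero, which gives the little-$o$ bound.

For $s=1$, we use
$$\epsilon^{-1}\|Rf\|_n^2\le2\langle f,(K+\epsilon)^{-1}f\rangle_n-2\langle f,(K+2\epsilon)^{-1}f\rangle_n .\tag{5}$$
By the ridge identity and (C2), the first inner product has mean at most $(1+\rho_n/\epsilon)\|f\|_1^2$. For any $g\in L_2(P_Z)$, the second is at least $2\langle f,g\rangle_n-\langle g,(K+2\epsilon)g\rangle_n$. By (C1) and boundedness, the mean of this lower bound tends to $2\langle f,g\rangle-\langle g,Lg\rangle$. The supremum of that expression over $g$ is $\|f\|_1^2$. So the right side of (5) has mean tending to zero.

Finally, $F(A)=\operatorname{tr}A(A+\epsilon)^{-1}$ is increasing and concave on positive operators, and $F(2A+A')\le2F(A)+\epsilon^{-1}\operatorname{tr}A'$. Apply Jensen's inequality first over $\hat\ell$, using (C3). Apply it again to the empirical second-moment operator in $\mathcal H_\ell$, which has the same nonzero eigenvalues as the normalized Gram matrix of $\ell$. This gives
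$$ED\le2\sum_j\frac{\nu_j}{\nu_j+\epsilon}+o(\sqrt n).$$
Each term $\epsilon^s\nu_j/(\nu_j+\epsilon)$ is at most $\nu_j^s$ and tends to zero. Hence the sum is $o(\epsilon^{-s})=o(\sqrt n)$. ∎

Let $\mathcal G$ be generated by the kernels and $Z_1,\dots,Z_n$. Write $\hat\phi_Y(Y_i)=a_i+\zeta_i$ and $\hat\phi_X(X_i)=b_i+\xi_i$, where $a_i,b_i$ are the means given $\mathcal G$. Put
$$c_i=\hat\phi_Z(Z_i),\qquad A_Y^2=\frac1n\sum_i\|(Ra)_i\|^2,\qquad A_X^2=\frac1n\sum_i\|(Rb)_i\|^2 .$$
Given $\mathcal G$, the pairs $(\zeta_i,\xi_i)$ are independent and centred. Each component has norm at most two and second moment at most one.

**Lemma S2.** *Whether or not the null hypothesis holds,*
$$E\Big[\Big\|\hat\Sigma-\frac1n\sum_i\psi_{n,i}\Big\|\ \Big|\ \mathcal G\Big]\le A_XA_Y+\frac{A_X+A_Y}{\sqrt n}+\frac{3D+\sqrt{8D}}n .$$

*Proof.* We have $\psi_{n,i}=\zeta_i\otimes\xi_i\otimes c_i$. Expand $\hat\Sigma$ into four terms. The term with $Ra$ and $Rb$ has norm at most $A_XA_Y$.

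Up to the order of tensor factors, the term with $Ra$ and $R\xi$ is $n^{-1}\sum_j\xi_j\otimes(Rw)_j$, where $w_i=(Ra)_i\otimes c_i$. Since $R$ is a contraction, its conditional second moment is at most $A_Y^2/n$. The term with $R\zeta$ and $Rb$ is symmetric.

The remainder is
$$\frac1n\sum_{j,k}\zeta_j\otimes\xi_k\otimes M_{jk},\qquad M=RCR-C=-CH-HCR,$$
where $C=\operatorname{diag}(c_i)$ has Hilbert-valued entries. Since $0\preceq H\preceq I$,
$$\sum_{j,k}\|M_{jk}\|^2\le4\operatorname{tr}H^2\le4D,\qquad\|M_{jj}\|\le1-R_{jj}^2+\sum_{i\ne j}H_{ij}^2\le3H_{jj}.$$
The diagonal terms contribute at most $3D/n$. The terms with $j<k$ are conditionally orthogonal, and so are those with $j>k$. Together they contribute at most $\sqrt{8D}/n$. ∎

*Proof of Theorem 4.* For a kernel $k$ on $\Omega_Y$, let $N_k$ be the matrix with entries $\iint k\,dP_{Y|Z_i}\,dP_{Y|Z_j}$. The map $k\mapsto N_k$ is linear and order preserving, and $(N_k)_{ii}\le E[k(Y_i,Y_i)\mid Z_i]$. Also $A_Y^2=n^{-1}\operatorname{tr}(RN_{\hat\kappa_Y}R)$.

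Average over the reference points of $Y$, which are independent of $R$ and the sample. Theorem 2(2) and Lemma S1 give
$$EA_Y^2\le2E\|R\mu_Y\|_n^2+O(1/m_Y)=o(n^{-1/2}).$$
The same holds for $A_X$. By Lemma S2,
$$\hat\Sigma=\frac1n\sum_i\psi_{n,i}+o_P(n^{-1/2}).\tag{6}$$

We next compare $\psi_n$ with $\psi$. For $k=\kappa_V$ or $\hat\kappa_V$, separability shows that almost every $k(\cdot,v)$ is orthogonal to the null space of the inclusion $\mathcal H_k\to L_2(P_V)$. So $J_k$ preserves inner products among these vectors and their conditional means. Moreover, $\langle J_kk(\cdot,v),g\rangle=(L_k^{1/2}g)(v)$ almost everywhere. Thus
$$\int\|\hat\phi_V-\phi_V\|^2dP_V=\big\|L_{\hat\kappa_V}^{1/2}-L_{\kappa_V}^{1/2}\big\|_{\rm HS}^2 .$$
By the law of large numbers and bounded convergence, $L_{\hat\kappa_V}\to L_{\kappa_V}$ in norm, in probability. The square roots then converge in operator norm. Both have Hilbert–Schmidt norm one, so they converge in that norm too.

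The features are bounded and conditional expectation is a contraction. Hence $E\|\psi_n-\psi\|^2\to0$, and so $\Sigma_n\to\Sigma$. Computing the variance given the kernels shows that
$$n^{-1/2}\sum_i(\psi_{n,i}-\Sigma_n-\psi_i+\Sigma)=o_P(1).$$
Combine this with (6) and the CLT for bounded i.i.d. elements of a separable Hilbert space. ∎

*Proof of Theorem 5.* Let $\Delta_Y=n^{-1}\sum_i\|(Ra)_i-(H\zeta)_i\|^2$, and define $\Delta_X$ likewise. Then $E\Delta_Y\le EA_Y^2+ED/n=o(n^{-1/2})$, and similarly for $\Delta_X$. Consequently,
$$\frac1n\sum_i\|\hat\psi_i-\psi_{n,i}\|^2\lesssim\Delta_X+\Delta_Y+n\Delta_X\Delta_Y=o_P(1).\tag{7}$$

*Part 1.* The limit of $S_n$ follows from Theorem 4. The operator $\hat\Gamma=n^{-1}\sum_i\hat\psi_i\otimes\hat\psi_i$ has the same nonzero eigenvalues as $G/n$. By (7), $E\|\psi_n-\psi\|^2\to0$, and the law of large numbers in the trace class, $\hat\Gamma\to\Gamma$ in trace norm, in probability. Hence $\sum_j|\nu_j(\hat\Gamma)-\nu_j(\Gamma)|\to0$ in probability. The limiting distribution function is continuous and strictly increasing on $(0,\infty)$, so $\hat c_\alpha$ converges to its $(1-\alpha)$-quantile.

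*Part 2.* The log likelihood ratio is $n^{-1/2}\sum_ih(X_i,Y_i,Z_i)-Eh^2/2+o_P(1)$. Apply Le Cam's third lemma to the expansion in Theorem 4. By contiguity, $\hat c_\alpha$ keeps its limit.

*Part 3.* Conditions (C1)–(C3) involve only $P_Z$. Using the uniform bound in Lemma S1, the preceding arguments give $\|\hat\Sigma-\Sigma_n\|=O_P(n^{-1/2})$ and $\operatorname{tr}\hat\Gamma=O_P(1)$. Thus $S_n\to\infty$ in probability, while $\hat c_\alpha\le\alpha^{-1}\operatorname{tr}\hat\Gamma$ by Markov's inequality. ∎

### S4. Proof of Theorem 6

Let $B>0$ bound the diameter of $\Omega_Z$. Choose a power of two $k$ with
$$n^{1/(2s\eta)}\ll k\le n^{1/(2s\eta)}\log n,\qquad k=o(m_Z).$$
Put $\rho=k^{-\eta}$ and $\delta=k^{1-\eta}$. Since $s\eta>1$,
$$\rho=o(\epsilon),\qquad\delta=k\rho=o(\epsilon\sqrt n),\qquad \delta\to0.\tag{8}$$
Split the pilot into two halves of size $N=\lceil k^{1+\eta}\log k\rceil$. Construct $\hat\kappa_Z$ by (1) from $k$ points. We use $O(k)$ further points to build a kernel $\hat\ell$ satisfying (C1)–(C3). Below, $\lambda=\lambda_Z$ and $Z$ is a fresh observation.

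**Step 1: principal subspaces.** Let $T=E\,\Phi(Z)\otimes\Phi(Z)$. With $w=e^{-\gamma_Z\|\Phi\|^2}\ge e^{-\gamma_ZB^2}$, expanding the exponential gives
$$\kappa_Z(z,z')\succeq2\gamma_Zw(z)w(z')\langle\Phi(z),\Phi(z')\rangle .$$
Hence $\nu_j(T)\lesssim j^{-\eta}$. Let $\hat T$ be the empirical version of $T$ from the first half of the pilot. Then
$$E\big\|(T+\rho)^{-1/2}(\hat T-T)(T+\rho)^{-1/2}\big\|_{\rm HS}^2\le\frac{B^2\operatorname{tr}T(T+\rho)^{-1}}{N\rho}\lesssim\frac{k^{1+\eta}}N\to0 .$$
So, with probability tending to one, $\frac12(T+\rho)\preceq\hat T+\rho\preceq2(T+\rho)$. We condition on this event, which does not affect the conclusions. Expectations in Steps 2–4 are also conditional on the first half, with constants uniform over the event.

Let $\Pi_j$ project onto the leading $\min(j,\operatorname{rank}\hat T)$ eigenfunctions of $\hat T$. These are linear combinations of pilot profiles, so the projection kernel $\Pi_j(u,u')$ is defined pointwise. For $j\le k$, the operator $(I-\Pi_j)T(I-\Pi_j)$ has norm at most $2\nu_{j+1}(\hat T)+\rho\lesssim j^{-\eta}$. Its $i$th eigenvalue is also at most $\nu_i(T)$. Therefore, for all $h\in L_2(\lambda)$,
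$$E\|(I-\Pi_j)\Phi(Z)\|^2\lesssim j^{1-\eta},\qquad E\langle h,(I-\Pi_k)\Phi(Z)\rangle^2\lesssim\rho\|h\|^2.\tag{9}$$

**Step 2: a first reconstruction.** This step is the multilevel method of Krieg (2019). Given $M$ points $u_a$ drawn independently from a density $\pi$ with respect to $\lambda$, define the unbiased estimate
$$\hat\Pi_jg=\frac1M\sum_{a=1}^M\frac{g(u_a)}{\pi(u_a)}\Pi_j(u_a,\cdot).$$
If $\pi(u)\propto1+\Pi_j(u,u)/j$, then $E\|\hat\Pi_jg-\Pi_jg\|^2\le2j\|g\|^2/M$.

Start from $F_{-1}=0$. For $i=0,\dots,\log_2k$, take $j=2^i$ and $M=\lceil2^{\eta+1}j\rceil$ fresh points from this density, common to all $z$. Set
$$F_i(z)=F_{i-1}(z)+\hat\Pi_j\{\Phi(z)-F_{i-1}(z)\}.$$
By (9) and orthogonality,
$$E\|\Phi(Z)-F_i(Z)\|^2\le C2^{i(1-\eta)}+2^{-\eta}E\|\Phi(Z)-F_{i-1}(Z)\|^2 .$$
So the final error is $O(\delta)$, and $O(k)$ points have been used. Truncate the last iterate pointwise to $[-B,B]$ and call it $\tilde\Phi(z)$. The residual $\Delta_z=\Phi(z)-\tilde\Phi(z)$ satisfies $|\Delta_z|\le2B$ and $E\|\Delta_Z\|^2\lesssim\delta$.

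**Step 3: sampling where the residual is large.** Let $r(u)=\int\Delta_z(u)^2dP_Z(z)$. Let $\hat r(u)$ be $\delta$ plus the average of $\Delta_z(u)^2$ over the second half of the pilot. Take
$$\pi(u)\propto1+\frac{\Pi_k(u,u)}k+\frac{\hat r(u)}{\int\hat r\,d\lambda}.$$
The normalizing constant is at most three.

If $\hat r(u)\ge r(u)/2$, then $r(u)/\pi(u)\le6\int\hat r\,d\lambda$, which has mean $O(\delta)$. The opposite event requires $r(u)>2\delta$. By the multiplicative Chernoff bound, it has probability at most $\exp\{-N\delta/(16B^2)\}\lesssim\delta$. Since $r/\pi\le12B^2$ always,
$$\sup_uE\{r(u)/\pi(u)\}\lesssim\delta.\tag{10}$$

**Step 4: the corrected reconstruction.** Draw $k$ points $u_a$ from $\pi$ and use them to form $\hat\Pi_k$. Define
$$\Phi^*(z)=\Pi_k\tilde\Phi(z)+\hat\Pi_k\Delta_z=\Pi_k\Phi(z)+W_z,$$
$$q^*(z)=\|\tilde\Phi(z)\|^2+\frac1k\sum_a\frac{\Phi(z)(u_a)^2-\tilde\Phi(z)(u_a)^2}{\pi(u_a)}.$$
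Given the earlier steps, $q^*(z)$ is unbiased for $q(z)=\|\Phi(z)\|^2$, with variance at most $12B^2\|\Delta_z\|^2/k$. Let $\hat q$ be its truncation to $[0,B^2]$.

Under the same conditioning, $W_z$ is an average of $k$ centred i.i.d. vectors $\tau_a$. The first two terms of $\pi$ give
$$\|\tau_a\|\le6B\sqrt k,\qquad E\|\tau_a\|^2\le3k\|\Delta_z\|^2,\qquad E\langle h,\tau_a\rangle^2\le12B^2\|h\|^2 .$$
Hence $E\|W_z\|^2\le12B^2$ and
$$\operatorname{Var}\|W_z\|^2\le k^{-3}E\|\tau_1\|^4+2k^{-2}E\langle\tau_1,\tau_2\rangle^2\lesssim\|\Delta_z\|^2/k .$$
Chebyshev's inequality, averaged over $Z$ and the earlier steps, gives $P(\|W_Z\|>4B)\lesssim\delta/k=\rho$. Also $E\|W_Z\|^2\lesssim\delta$. By (10), for each fixed $h$,
$$E\langle h,W_Z\rangle^2\le\frac1k\int(\Pi_kh)^2\,E(r/\pi)\,d\lambda\lesssim\rho\|h\|^2 .$$
Set $\hat\Phi=\Phi^*1\{\|\Phi^*\|\le5B\}$. Combining these bounds with (9), we obtain
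$$E\langle h,\hat\Phi(Z)-\Phi(Z)\rangle^2\lesssim\rho\|h\|^2,\qquad E\|\hat\Phi(Z)-\Phi(Z)\|^2\lesssim\delta,\qquad E\{\hat q(Z)-q(Z)\}^2\lesssim\rho.\tag{11}$$

**Step 5: the kernel.** For $\gamma\in\{0,\gamma_Z,2\gamma_Z\}$, consider the feature map
$$z\mapsto e^{-\gamma\hat q(z)}\Big((2\gamma)^{p/2}\hat\Phi(z)^{\otimes p}/\sqrt{p!}\Big)_{p\ge0}.$$
Let $\hat\ell$ be the average of the three resulting kernels. It is uniformly bounded and depends on $z$ only through the selected distances. Replacing $(\hat q,\hat\Phi)$ by $(q,\Phi)$ gives $\ell$.

The feature maps are Lipschitz in $(q,\Phi)$ on bounded sets. By (11), their mean squared error is $O(\delta)$. This proves (C1). With (8) it also proves (C3), taking $e$ to be twice the expected kernel of the feature error.

For (C2), it suffices to treat each Gaussian summand. Given $f$ as in (4), define $\hat f$ by the same series with $(\hat q,\hat\Phi)$ in place of $(q,\Phi)$. Its RKHS norm is at most $\|f\|$. For $p\ge1$, regard the symmetric tensor $h_p$ as a Hilbert–Schmidt map $L_2(\lambda)\to L_2(\lambda^{p-1})$. Telescoping gives
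$$|\langle h_p,\hat\Phi^{\otimes p}-\Phi^{\otimes p}\rangle|\le p(5B)^{p-1}\|h_p(\hat\Phi-\Phi)\|.$$
Summing the first bound in (11) over coordinates gives $E\|h_p\{\hat\Phi(Z)-\Phi(Z)\}\|^2\lesssim\rho\|h_p\|^2$. By Minkowski's inequality and the last bound in (11),
$$\big[E\{\hat f(Z)-f(Z)\}^2\big]^{1/2}\lesssim\sqrt\rho\,\Big\{\|f\|+\sum_{p\ge1}\frac{(2\gamma)^{p/2}p(5B)^{p-1}}{\sqrt{p!}}\|h_p\|\Big\}\lesssim\sqrt\rho\,\|f\|.$$
By (8), condition (C2) holds. Section S3 now applies. ∎

### S5. Proof of Theorem 7

As in the hardness argument of Shah and Peters (2020), we conceal a confounder inside $Z$. Here it is one coordinate that the reference points are unlikely to reveal. By rescaling the metric, we may take $\gamma_Z=1/2$.

**Step 1: the space.** Define, in the two cases,
$$\text{(a)}\quad N_j=1,\quad q_j=4^{-j}/m_{n_j};\qquad\quad\text{(b)}\quad N_j=j\big(m_{n_j}+\lceil\log_2n_j\rceil\big),\quad q_j=4^{-j}N_j^{-\eta}.$$
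In both cases $q_j\le4^{-j}N_j^{-\eta}$. The hypothesis on $m_n$ lets us choose increasing $n_j$ with
$$\sqrt{n_j}\,8^{-j}q_j^s\ge j.\tag{12}$$

Let $\Omega_Z$ consist of disjoint cubes $Q_j=\{-1,1\}^{N_j}$ for $j\ge1$, points $u_{ja}$ for $a\le N_j$, and a point $o$. Set $d(u_{ja},z)=3+z_a$ for $z\in Q_j$, and give all other distinct pairs distance 3. All nonzero distances lie in $[2,4]$, so this is a complete metric.

Let $P_Z$ spread mass $2^{-j}$ uniformly over $Q_j$. Let $\lambda_Z$ give mass $q_j$ to each $u_{ja}$ and mass $\omega_j=q_j2^{-\eta N_j}$ to each point of $Q_j$. These masses total at most $2/3$. Put the rest at $o$.

**Step 2: the eigenvalues.** For $z\in Q_j$,
$$\Theta(z):=d(\cdot,z)-3=\sum_az_a1_{\{u_{ja}\}}-3\cdot1_{\{z\}}.$$
These vectors are orthogonal across cubes. Within $Q_j$,
$$\langle\Theta(z),\Theta(z')\rangle=q_j\,z\cdot z'+9\omega_j1\{z=z'\}.$$
The function $w=e^{-\|\Theta\|^2/2}$ takes a constant value $w_j\in[e^{-1},1]$ on $Q_j$, and $\kappa_Z(z,z')=w(z)w(z')e^{\langle\Theta(z),\Theta(z')\rangle}$.

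For $t\in\{1,2\}$, subtract the rank-one kernel $w(z)^tw(z')^t$ from $\kappa_Z^t$. The remaining operator is block diagonal, and the Walsh characters diagonalize each block. A character of degree $p$ on $Q_j$ has eigenvalue
$$2^{-j}w_j^{2t}\Big[\cosh^{N_j}(tq_j)\tanh^p(tq_j)-1\{p=0\}+2^{-N_j}e^{tq_jN_j}(e^{9t\omega_j}-1)\Big]\lesssim2^{-j}\big(N_j^{-\eta p}+2^{-\eta N_j}\big).$$
List the characters by degree. If the $i$th has degree $p$, then $i\le\min(eN_j^p,2^{N_j})$, so its eigenvalue is $\lesssim2^{-j}i^{-\eta}$. Summing over $j$, the number of eigenvalues above $x$ is $O(x^{-1/\eta})$. Hence the eigenvalues of $L_{\kappa_Z}$ and of $L$ are $O(i^{-\eta})$. This gives Assumption 3 and $\operatorname{tr}L^s<\infty$.

**Step 3: the distributions.** In case (a), put $J_j=1$. In case (b), choose $J_j$ to minimize the probability that the design at sample size $n_j$ contains $u_{jJ_j}$. That probability is at most $m_{n_j}/N_j\le1/j$. Define
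$$g_j(z)=w_jz_{J_j}1_{Q_j}(z),\qquad a_j=2^{-j}q_j^{s/2},\qquad f=\sum_ja_jg_j .$$
On the cubes, $g_j=w\,\langle q_j^{-1}1_{\{u_{jJ_j}\}},\Theta\rangle$, so $\|g_j\|_1^2\le3/q_j$. Hölder's inequality gives
$$\|g_j\|_s\le\|g_j\|_{L_2}^{1-s}\|g_j\|_1^s\le\sqrt3\,q_j^{-s/2}.$$
Thus $f$ and each $f-a_jg_j$ have $s$-norm at most $\sqrt3$. Also $|f|\le1/2$.

Under $P$, let $X$ and $Y$ be conditionally independent signs with mean $f(Z)$. Let $P_j$ agree with $P$ outside $Q_j$, and for $z\in Q_j$ set
$$P_j(X=x,Y=y\mid Z=z)=(1+w_j^2a_j^2xy)/4.\tag{13}$$
The marginals of $X$ and $Y$ are uniform under all these laws. On a two-point space, the DPE kernel does not depend on the reference probability measure. Its feature map is a constant plus $xv_X$ (respectively $yv_Y$), with $v_X,v_Y\neq0$. The bounds above therefore prove assertion 1.

Moreover,
$$\Sigma_{n_j}(P_j)=2^{-j}w_j^2a_j^2\;v_Y\otimes v_X\otimes E[\hat\phi_Z(Z)\mid Z\in Q_j].$$
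For every reference probability measure, $\hat\kappa_Z\ge e^{-8}$. So the last factor has norm at least $e^{-4}$, and $\|\Sigma_{n_j}(P_j)\|\gtrsim8^{-j}q_j^s$. Assertion 2 follows from (12).

**Step 4: indistinguishability.** The design has the same law under $P$ and $P_j$. Condition on its output, and suppose $u_{jJ_j}\notin\mathcal U$.

Pair each $z\in Q_j$ with the point $z'$ obtained by flipping coordinate $J_j$. Unless $z$ or $z'$ belongs to $\mathcal U$, the two points have identical distances to all points of $\mathcal U$. Given $Z\in\{z,z'\}$, the law of $(X,Y)$ under $P$ is the average of
$$(1\pm w_ja_jx)(1\pm w_ja_jy)/4$$
over the common sign. This average equals (13).

The observed samples therefore have conditional total variation distance at most $2n_j|\mathcal U\cap Q_j|2^{-N_j}$.

- In case (a), $\mathcal U$ meets $Q_j\cup\{u_{j1}\}$ with probability at most $m_{n_j}(q_j+2\omega_j)\le2\cdot4^{-j}$. This bounds the total variation distance.
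- In case (b), the distance is at most $1/j+2n_jm_{n_j}2^{-N_j}\le1/j+2n_j^{1-j}$.

Both bounds tend to zero, which proves assertion 3. ∎
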